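# The metrics for which a strictly abnormal curve is a geodesic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a frame of a distribution of rank 2, the metrics with constant coefficients in that frame form, up to scale, a hyperbolic plane. We prove that a subset of this plane is the set of metrics for which some horizontal curve, in some such distribution, is locally length-minimizing if and only if it is the union of an increasing sequence of compact sets with connected complement. Each such set is realized, for a suitable smooth distribution on $\mathbb R^3$, by a smooth strictly abnormal curve with a single degeneracy point. We also show that every free Carnot group of rank 2 and sufficiently large step contains a strictly abnormal geodesic that is locally length-minimizing for only one left-invariant metric, up to scale.

## 1. Introduction

A length-minimizing curve in a sub-Riemannian manifold is normal or abnormal (we refer to [1] for the basic notions). Being normal is a condition on the metric, and it implies local minimality. Being abnormal is a condition on the distribution alone. It is therefore natural to ask what role the metric plays in the minimality of *strictly abnormal* curves, those that are abnormal and not normal.

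In the classical examples of rank 2 it plays none. Let $X_1,X_2$ be a frame of the distribution. An abnormal curve with lift $\lambda$ is *non-degenerate* at time $t$ if $\lambda(t)$ does not annihilate both $[X_1,[X_1,X_2]]$ and $[X_2,[X_1,X_2]]$. Extending Montgomery's example [11], Liu and Sussmann [10] proved that non-degenerate curves are locally length-minimizing for every metric; see also [2].

Paddeu and Socionovo [12] discovered that one degeneracy point is enough to change this. They work with the frame
$$X_1=\partial_1,\qquad X_2=\partial_2+\psi(x_1,x_2)\,\partial_3, \tag{1.1}$$
where $\psi=x_1^2x_2^b$, and in particular with the metrics $dx_1^2+(1-x_1x_2^a)\,dx_2^2$. The $x_2$-axis is locally minimizing if $b$ is even and $b\le 2a$, and it is not if $b>4a+4$. Boarotto, Paddeu and Socionovo [4] then found a sharp criterion for the metric $dx_1^2+dx_2^2$, when $\partial_1\psi$ is a weighted homogeneous polynomial. Under a Legendre condition and an isolation assumption, local minimality is equivalent to
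$$t^4k_\gamma(t)^4\le C\,c_\gamma(t), \tag{1.2}$$
where $k_\gamma$ is the curvature of the plane projection and $c_\gamma$ is the Legendre coefficient. Other degenerate minimizers, which are not smooth, are constructed in [6, 7, 8, 13].

In [4, 12], minimality is decided by orders of vanishing. In this article we determine how strongly it can depend on the metric, for changes of metric that do not affect these orders. Let $X_1,X_2$ be a frame of a bracket-generating distribution on a manifold of any dimension. For $w$ in the half-plane $\mathbb H=\{\operatorname{Im}w>0\}$, let $g_w$ be the metric with norm
$$\|v_1X_1+v_2X_2\|_w=|wv_1+v_2|.$$
Every metric with constant coefficients in the frame is a multiple of exactly one $g_w$. For a left-invariant frame of a Carnot group, these are the left-invariant metrics. Given a horizontal curve $\gamma$ on a compact interval, we set
$$\operatorname{Min}(\gamma)=\{w\in\mathbb H:\ \gamma\text{ is length-minimizing for }g_w\},$$
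$$\operatorname{Loc}(\gamma)=\{w\in\mathbb H:\ \gamma\text{ is locally length-minimizing for }g_w\}.$$
Here "locally" means on a neighborhood of each time. We call a compact set $K\subset\mathbb H$ *full* if $\mathbb H\setminus K$ is connected.

Our first result is a restriction valid for all curves.

**Theorem 1.1.** *For every horizontal curve $\gamma$, the set $\operatorname{Min}(\gamma)$ is closed, and no connected component of its complement is relatively compact in $\mathbb H$. The set $\operatorname{Loc}(\gamma)$ is the union of an increasing sequence of full compact sets.*

Thus a curve that minimizes for all the metrics on a Jordan curve in $\mathbb H$ also minimizes for those inside it. The main result is that there is no other restriction on $\operatorname{Loc}(\gamma)$, even for frames of the form (1.1) and curves with one degeneracy point.

**Theorem 1.2.** *There is a smooth curve $\gamma(t)=(f(t),t,0)$, $t\in[-1,1]$, with the following property. Let $K_1\subset K_2\subset\cdots$ be full compact sets, with union $S$. Then there is $\psi\in C^\infty(\mathbb R^2)$ such that the frame (1.1) has step at most $5$ and:*

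1. *$\gamma$ is abnormal, it is degenerate only at $t=0$, and none of its arcs is normal for any $g_w$;*
2. *$\operatorname{Loc}(\gamma)=S$;*
3. *$K_1\subset\operatorname{Min}(\gamma|_{[-\varepsilon,\varepsilon]})\subset S$ for some $\varepsilon>0$;*
4. *there is $\varphi\in C^\infty(\mathbb R^3,[0,1])$, vanishing to infinite order along $\gamma$, such that $\gamma$ is not locally length-minimizing for $(1-\tau\varphi)^2g_w$, for any $\tau\in(0,1)$ and $w\in\mathbb H$.*

By Theorem 1.1 and item 3, a compact set has the form $\operatorname{Min}(\gamma)$ if and only if it is full. By items 2 and 4, the infinite jet of the metric along a curve does not decide its local minimality. Moreover, in our examples $\psi$ is positive off the projection of $\gamma$, and (1.2) holds whatever $S$ is. So this inequality is not sufficient for minimality when $\psi$ is merely smooth.

Theorem 1.1 follows from the observation that length, as a function of $w$, solves an elliptic equation. For Theorem 1.2 we use Runge approximation to design a sequence of detours, each shorter than $\gamma$ on one prescribed set of metrics and longer on another. Non-minimality then follows by cut and correction, as in [9, 12]. Minimality follows from an approximate calibration and an estimate of Liu and Sussmann.

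The function $\psi$ in Theorem 1.2 is not analytic. Our last result shows that an extreme dependence on the metric also occurs in Carnot groups.

**Theorem 1.3.** *For every sufficiently large $s$, the free Carnot group of rank $2$ and step $s$ contains a strictly abnormal curve $\gamma$ with*
$$\operatorname{Min}(\gamma)=\operatorname{Loc}(\gamma)=\{i\}.$$

This curve is $C^2$ but not $C^\infty$, and we do not compute the step. The proof borrows two devices from Cavallucci, Le Donne and Nicolussi Golo [6, 7]: approximate calibrations, and iterated primitives of a polynomial constraint together with their Lipschitz gauge. The additional tool is Lemma 4.1, which absorbs a calibration error of any Hölder order. We do not know whether every set in Theorem 1.2 occurs in a Carnot group.

**Example 1.4.** Compact subsets of a line are full. Hence the set of $\lambda>0$ for which $\gamma$ is locally minimizing for $\lambda\,dx_1^2+dx_2^2$ can be any $F_\sigma$ set, for instance the positive rationals.

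A circle in $\mathbb H$ is an increasing union of closed arcs, so it occurs as $\operatorname{Loc}(\gamma)$, although never as $\operatorname{Min}(\gamma)$. A Sierpiński triangle does not occur as $\operatorname{Loc}(\gamma)$. Indeed, by Baire's theorem one of the full compact sets would contain the boundary of a removed triangle, and hence its interior. This argument is taken from [3], where the same kind of sets arises in the study of formal power series.

Section 2 contains the proof of Theorem 1.1 and two lemmas on full sets. Theorems 1.2 and 1.3 are proved in Sections 3 and 4, which are independent of each other.

## 2. Preliminaries and proof of Theorem 1.1

We write $L_w$ for the $g_w$-length, and $C,c$ for positive constants that may change from line to line. A *competitor* of $\gamma$ is a horizontal curve with the same end-points. We fix closed discs $\mathbb B_1\subset\mathbb B_2\subset\cdots$ in $\mathbb H$ whose interiors cover $\mathbb H$.

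*Proof of Theorem 1.1.* Write $w=\xi+i\eta$ and let
$$\mathcal L=\partial_\xi^2+\partial_\eta^2-\eta^{-1}\partial_\eta.$$
For $q\in\mathbb R$, both $\Delta|w-q|$ and $\eta^{-1}\partial_\eta|w-q|$ equal $|w-q|^{-1}$. Hence $\mathcal L|wv_1+v_2|=0$ for all $v\in\mathbb R^2$. Differentiating under the integral sign, we see that for every competitor $\omega$ the function
$$h_\omega(w)=L_w(\omega)-L_w(\gamma)$$
is smooth and solves $\mathcal Lh_\omega=0$.

The set $\operatorname{Min}(\gamma)=\bigcap_\omega\{h_\omega\ge0\}$ is closed. Suppose that its complement has a relatively compact component $W$. Every $h_\omega$ is non-negative on $\partial W$, hence on $W$ by the maximum principle. This gives $W\subset\operatorname{Min}(\gamma)$, a contradiction.

Let $F_n$ be the intersection of the sets $\operatorname{Min}(\gamma|_J)$ over all compact intervals $J$ of length at most $1/n$. By the first part, every component of $\mathbb H\setminus F_n$ meets the connected set $\mathbb H\setminus\mathbb B_n$. Therefore $F_n\cap\mathbb B_n$ is full. These sets increase with $n$, and their union is $\operatorname{Loc}(\gamma)$ by the Lebesgue number lemma. ∎

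The next lemma is the classical duality proof of Runge's theorem, applied to axially symmetric potentials in $\mathbb R^5$.

**Lemma 2.1.** *Let $A$ be a full compact set, $Q\subset\mathbb H\setminus A$ a closed disc, and $I\subset\mathbb R\setminus\{0\}$ an open interval. There is $\nu\in C_c^\infty(I)$ such that*
$$w\mapsto\int\nu(p)\,|1+pw|^{-3}\,dp$$
*is positive on $A$ and negative on $Q$.*

*Proof.* The set $A'=A\cup Q$ is full. Let $h=1$ on $A$ and $h=-1$ on $Q$. It suffices to approximate $h$ uniformly on $A'$ by functions of the stated form. By the Hahn–Banach theorem, we must show that $\int h\,d\mu=0$ for every signed measure $\mu$ on $A'$ that annihilates them. Such a measure satisfies $\int|w-q|^{-3}d\mu(w)=0$ for all $q$ in the interval $I'=\{-1/p:p\in I\}$.

Define $\Pi(\xi,z)=\xi+i|z|$ on $\mathbb R\times\mathbb R^4$. Let $\tilde\mu$ be the $O(4)$-invariant measure on $\tilde A=\Pi^{-1}(A')$ that projects to $\mu$. The potential $V=|\cdot|^{-3}*\tilde\mu$ is harmonic off $\tilde A$, is $O(4)$-invariant, and vanishes on $I'\times\{0\}$. Near this segment we can write $V=\sum_kV_k(\xi)|z|^{2k}$, and harmonicity gives
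$$V_k''+(2k+2)(2k+4)V_{k+1}=0.$$
Since $V_0=0$, all the $V_k$ vanish. The complement of $\tilde A$ is connected because $A'$ is full, so $V=0$ there.

Choose $\phi\in C_c^\infty(\mathbb R^5)$ equal to $1$ near $\Pi^{-1}(A)$ and to $-1$ near $\Pi^{-1}(Q)$. Then $\int h\,d\mu=\int\phi\,d\tilde\mu$ is a constant multiple of $\int V\Delta\phi$. The latter is zero, since $\Delta\phi$ is supported off $\tilde A$. ∎

**Lemma 2.2.** *Let $S$ be the union of full compact sets $K_1\subset K_2\subset\cdots$. There are full compact sets $A_j\supset K_1$ and closed discs $Q_j\subset\mathbb H\setminus A_j$, $j\ge1$, such that:*

- *every $w\in S$ lies in $A_j$ for all but finitely many $j$;*
- *every $w\in\mathbb H\setminus S$ lies in $Q_j$ for infinitely many $j$.*

*Proof.* We may assume $K_1\subset\mathbb B_1$. Fix $n$ and let $\Omega=\mathbb H\setminus K_n$. Cover $\Omega$ by closed discs $Q_{n,m}$, $m\ge1$, contained in open discs $D_{n,m}\subset\Omega$ that form a locally finite family in $\Omega$.

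Since $\Omega$ is connected, there is a homeomorphism $\Phi$ from $\mathbb R^2$ onto a dense open subset of $\Omega$. For example, take the complement of the cut locus of a point for a complete Riemannian metric on $\Omega$. Choose $z_m$ with $\Phi(z_m)\in D_{n,m}$. Local finiteness gives $|z_m|\to\infty$. The set
$$W_{n,m}=D_{n,m}\cup\Phi(\{|z|>|z_m|-1\})\subset\Omega$$
is open and connected, and it is dense outside a compact subset of $\mathbb H$. Therefore $A_{n,m}=\mathbb B_{n+m}\setminus W_{n,m}$ is full. It contains $K_1$ and is disjoint from $Q_{n,m}$.

For fixed $n$, each point lies in only finitely many $W_{n,m}$. A point of $K_{n_0}$ lies in none of them when $n\ge n_0$, so it belongs to $A_{n,m}$ for all but finitely many pairs $(n,m)$. A point outside $S$ lies, for every $n$, in some $Q_{n,m}$. It remains to enumerate the pairs. ∎

## 3. Proof of Theorem 1.2

In this section we write $(x,y)$ for $(x_1,x_2)$. Let $I_j=[2^{-j},2^{1-j}]$ for $j\ge1$. Define
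$$f(y)=\exp\Big(-2^j-\frac1{s(1-s)}\Big)\quad\text{if }|y|=2^{-j}(1+s),\ \ 0<s<1,\ \ j\ge1,$$
and $f=0$ elsewhere. This function is smooth and satisfies $|f'|+|f''|\le Cf^{5/6}$. On each interval $\pm I_j$ it is symmetric about the midpoint and monotone on each half.

The $g_w$-length of a graph $x=h(y)$ is $\int F_w(h')\,dy$, where
$$F_w(p)=|1+pw|,\qquad F_w''(p)=(\operatorname{Im}w)^2\,|1+pw|^{-3}.$$
By symmetry, the graphs of $f$ and $-f$ over $\pm I_j$ have the same length for every $w$. We break these ties by perturbing $-f$.

Let $A_j,Q_j$ be given by Lemma 2.2. Choose an open interval $J\subset I_j$ on which $f'>0$ and $f''>0$. Let $\nu$ be given by Lemma 2.1 for $A_j$, $Q_j$ and the interval $-f'(J)$. For $s_j>0$, set $k_j=s_j\,\nu(-f')$ on $J$ and $k_j=0$ elsewhere. An integration by parts gives, locally uniformly in $w$,
$$\Delta_j(w):=\int_{I_j}\big(F_w(-f'+k_j')-F_w(f')\big)\,dy=s_j\int F_w''(p)\nu(p)\,dp+O(s_j^2).$$
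We can therefore choose first $s_j$, and then $\delta_j>0$, so small that
$$\Delta_j>0\ \text{ on }A_j,\qquad \Delta_j(w)+64(1+|w|)\delta_j<0\ \text{ for }w\in Q_j. \tag{3.1}$$
Setting $c_j=\int_{I_j}e^{-1/f^2}dy>0$, we may also require
$$|k_j|+|k_j'|+|k_j''|\le \frac f2,\qquad \|k_j\|_{C^j}\le2^{-j},\qquad \delta_j+\int|k_j'|\le\frac{c_j}{j}. \tag{3.2}$$

Put $f_0=f$ and $f_1=-f+\sum_jk_j$. Choose $\sigma\in C^\infty(\mathbb R)$ that vanishes exactly at $0$ and satisfies $\sigma^2\le\delta_j^5$ on $I_j$. We define
$$\psi(x,y)=\big(x-f_0(y)\big)^2\Big(\big(x-f_1(y)\big)^2+\sigma(y)^2\Big). \tag{3.3}$$
The curve $\gamma(t)=(f(t),t,0)$ is horizontal. The next proposition says that, near the origin, it suffices to compare $\gamma$ with the graph of $f_1$.

**Proposition 3.1.** *Let $K\subset\mathbb H$ be compact, and assume that $\Delta_j\ge0$ on $K$ for all large $j$. Then $K\subset\operatorname{Min}(\gamma|_{[-\varepsilon,\varepsilon]})$ for some $\varepsilon>0$.*

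*Proof.* Let $w=\xi+i\eta\in K$. All constants and neighborhoods below are uniform in $w\in K$. Set $G(p)=F_w(p)-1-\xi p$, so that $0<G(p)\le Cp^2$ for $p\ne0$. The differential of the norm at the vector $(p,1)$ is the unit covector
$$\theta_p=(\xi+G'(p))\,dx+(1+G(p)-pG'(p))\,dy.$$
The dual norm is given by
$$\|\theta_0+a\,dx+b\,dy\|^2=(1+b)^2+\eta^{-2}(a-\xi b)^2. \tag{3.4}$$
It is increasing in $b$ when $(a,b)$ is small.

*Step 1: an approximate calibration.* We construct a $C^1$ function $\Psi$ near the origin of the plane such that
$$d\Psi(0)=\theta_0,\qquad d\Psi=\theta_{f'}\ \text{ on }\{x=f(y)\},\qquad \|d\Psi\|\le1+C\psi^{1/3}. \tag{3.5}$$

Let $\ell_0(y)=\int_0^yG(f_0')$. For each interval $I=\pm I_j$ with $j$ large, the number
$$\mu_I=\int_IG(f_0')\Big/\int_IG(f_1')$$
lies in $(0,1]$, by the hypothesis on $I_j$ and by symmetry on $-I_j$. Let $\ell_1$ be the primitive of $\mu_IG(f_1')$ on $I$ that agrees with $\ell_0$ at both end-points. Integrating from the nearest end-point, we get $|\ell_1-\ell_0|\le Cf^{5/3}$.

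For $n=0,1$ set $\phi_n=\ell_n+G'(f_n')(x-f_n)$. Then
$$\theta_0+d\phi_n=\theta_{f_n'}-\varsigma_n\,dy+G''(f_n')f_n''\,(x-f_n)\,dy, \tag{3.6}$$
where $\varsigma_0=0$ and $0\le\varsigma_1=(1-\mu_I)G(f_1')\le Cf^{5/3}$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,-1/4]$ and to $0$ on $[1/4,\infty)$. Define
$$\phi=\phi_0+\chi(x/f)(\phi_1-\phi_0)\ \text{ where }f>0,\qquad \phi=\ell_0\ \text{ where }f=0,$$
and let $\Psi=\xi x+y+\phi$. Where $f>0$, we distinguish two regions.

Suppose that $|x|\ge f/4$. Then $d\phi=d\phi_n$, with $n=0$ for $x>0$ and $n=1$ for $x<0$. By (3.4) and (3.6),
$$\|d\Psi\|\le1+Cf^{5/6}|x-f_n|.$$
In this region $|x-f_{1-n}|\ge\frac12(|x|+f)$ and $|x-f_n|\le\frac32(|x|+f)$. Hence $\psi\ge cf|x-f_n|^3$, and the bound in (3.5) follows.

Suppose that $|x|\le f/4$. Then $|\phi_1-\phi_0|\le Cf^{5/3}$, and so
$$|\partial_x\phi|\le Cf^{2/3},\qquad|\partial_y\phi|\le Cf^{3/2}.$$
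By (3.4), $\|d\Psi\|\le1+Cf^{4/3}$. Since $\psi\ge cf^4$ in this region, the bound holds again.

In both regions $|d\phi|\le Cf^{2/3}$ and $|\phi-\ell_0|\le Cf^{5/6}$. The zeros of $f$ near $0$ form a countable set. It follows that $\phi$ is $C^1$, with $d\phi=0$ where $f=0$. This proves (3.5).

*Step 2: the estimate of Liu and Sussmann.* Let $\omega:[0,T]\to\mathbb R^3$ be a unit-speed competitor of $\gamma_\varepsilon=\gamma|_{[-\varepsilon,\varepsilon]}$ with $T\le L_w(\gamma_\varepsilon)\le C\varepsilon$. Its projection stays within distance $C\varepsilon$ of the origin. Let $u=(\dot\omega_1,\dot\omega_2)$ and $B=\{u_2<1/2\}$.

On the unit circle of $g_w$, the covector $\theta_0$ takes the value $1$ only at $(0,1)$. So for small $\varepsilon$ we have $d\Psi(u)\le1-c$ on $B$. By (3.5),
$$L_w(\gamma_\varepsilon)=\int_0^Td\Psi(u)\le T-c|B|+C\int_0^T\psi(\omega)^{1/3}. \tag{3.7}$$

Let $\beta=\max\sqrt{\psi(\omega)}$. The function $\sqrt{\psi(\omega)}$ is Lipschitz by (3.3), and it vanishes at time $0$. The end-point condition gives $\int\psi(\omega)u_2=0$. Therefore
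$$c\beta^3\le\int_0^T\psi(\omega)=\int_0^T\psi(\omega)(1-2u_2)\le C\beta^2|B|.$$
Thus $\beta\le C|B|$ and $\int\psi(\omega)\le C|B|^3$. By Hölder's inequality, the last term in (3.7) is at most $CT^{2/3}|B|$. For small $\varepsilon$ we conclude that $L_w(\gamma_\varepsilon)\le T$. ∎

*Proof of Theorem 1.2.* Since $\partial_x^4\psi=24$, the step is at most $5$. Both $\psi$ and $d\psi$ vanish along $\gamma$, so $\gamma$ is abnormal with lift $dx_3$. Along $\gamma$ we have
$$\partial_x^2\psi=2(f_0-f_1)^2+2\sigma^2,\qquad \partial_y\partial_x\psi=-f'\,\partial_x^2\psi.$$
Hence $t=0$ is the only degeneracy point. Also $|f''|^4\le Cf^2\le C\partial_x^2\psi$ along $\gamma$, which gives (1.2).

By [12, Proposition 2.4], an arc along which $\psi$ and $d\psi$ vanish is normal only if its projection is a Riemannian geodesic. For $g_w$ this means a segment, and the graph of $f|_{[-1,1]}$ contains none. This proves item 1.

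If $w\in S$, then $\Delta_j(w)>0$ for large $j$. So $\gamma$ is minimizing near $0$, by Proposition 3.1. It is minimizing near every other time because it is non-degenerate there [10]. Proposition 3.1 with $K=K_1$ gives the first inclusion in item 3.

For the opposite inclusions we need a correcting loop. Given a point $(x,y)$ and $\delta>0$, consider the rectangles $[x,x+n\delta]\times[y,y+\delta]$, $n=1,\dots,4$. Starting from $(x,y)$, run $\binom4n$ times around the $n$-th one, counterclockwise for odd $n$ and clockwise for even $n$. This loop has $g_w$-length $(64|w|+30)\delta$. The fourth difference of $\psi$ in $x$, with increment $\delta$, is $24\delta^4$. Hence the integral of $\psi\,dy$ over the loop is $-24\delta^5$.

Now lift the graph of $f_1$ over $I_j$, starting from $\gamma(2^{-j})$. The lift ends above $\gamma(2^{1-j})$, at the height
$$\int_{I_j}(f_1-f_0)^2\sigma^2\,dy\le\delta_j^5.$$
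Adding a loop with a suitable $\delta\le\delta_j$, we obtain a competitor $\omega_j$ of $\gamma|_{I_j}$ such that
$$L_w(\omega_j)-L_w(\gamma|_{I_j})\le\Delta_j(w)+64(1+|w|)\delta_j. \tag{3.8}$$
If $w\notin S$, the right-hand side is negative for infinitely many $j$, by (3.1). This proves items 2 and 3.

Finally, let $\varphi=\exp(-1/(x-f(y))^2)$ and fix $w$ and $\tau$. By (3.2), the right-hand side of (3.8) is at most $Cc_j/j$. Multiplying the norm by $1-\tau\varphi$ does not change the length of $\gamma$. Since $|f_1-f_0|\ge f$, it shortens $\omega_j$ by at least $\tau c_j/2$ for large $j$. So $\omega_j$ becomes shorter than $\gamma|_{I_j}$ for all large $j$, which proves item 4. ∎

## 4. Proof of Theorem 1.3

The curve projects to an arc of the unit circle carrying infinitely many small bumps. Sliding a bump along the circle preserves the Euclidean length $L_i$. We first show that all the curves obtained in this way are $g_i$-minimizing. We then choose the positions so that, for every other $g_w$, some bumps can slide and shorten the curve without moving its end-points.

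We start with a one-dimensional inequality.

**Lemma 4.1.** *For every $\eta>0$ there are $N\in\mathbb N$, exponents $e_1,\dots,e_N\in\{1,2\}$ and $C>0$ with the following property. Let $u:\mathbb R\to[-2,2]$ be measurable, and let $B=\{u<1/2\}$. Let $y_0,\dots,y_N$ be compactly supported Lipschitz functions such that $|\dot y_0|\le1$ and $\dot y_j=y_{j-1}^{e_j}u$ for $j\geq 1$. Then*
$$\int|y_0|^\eta\le C|B|^{1+\eta}.$$

*Proof.* Define weights by $n_0=1$ and $n_j=e_jn_{j-1}+1$. A *block* following the index $j$ consists of one exponent $2$ and then $W=2n_j+1$ exponents $1$. It ends at the index $j'=j+W+1$, and $n_{j'}=2W$. We take $K>2/\eta$ consecutive blocks, followed by a last exponent $e_N=2$.

The function $\rho_j=\max_{l\le j}|y_l|^{1/n_l}$ is $1$-Lipschitz, as one sees by differentiating a term that attains the maximum.

*Step 1.* If $R=\rho_j(s_1)$ and $I=[s_1,s_1+R]$, then
$$cR^{2n_j+1}\le\int_Iy_j^2+R^{2n_j}|B\cap I|. \tag{4.1}$$
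By scaling we may assume $R=1$ and $s_1=0$. If (4.1) failed for every $c$, we could pass to a limit on $I$, uniformly in $y_0,\dots,y_j$ and weakly-$*$ in $u$. The limit would have $y_j=0$ and $u\ge1/2$. The equations would then force $y_{j-1}=\dots=y_0=0$, contradicting $\rho_j(0)=1$.

Since $\int y_{N-1}^2u=0$, we have $\int y_{N-1}^2\le5\int_By_{N-1}^2$. Applying (4.1) at a maximum point of $\rho_{N-1}$, we get
$$\max\rho_{N-1}\le C|B|. \tag{4.2}$$
We may thus assume $0<|B|<\infty$.

*Step 2.* For $H\ge4$, call $s_0$ *$H$-good* if $|B\cap I|\le|I|/H^2$ for all intervals $I$ containing $s_0$. We claim that, for such $s_0$, for a block from $j$ to $j'$, and for $R>0$,
$$\rho_{j'}\le R\ \text{ on }\{|s-s_0|\le HR\}\quad\Longrightarrow\quad\rho_j\le \frac{C_1R}H\ \text{ on }\Big\{|s-s_0|\le \frac{HR}{16}\Big\}. \tag{4.3}$$

Let $\tau(s)=\int_{s_0}^su$, so that $|s-s_0|/4\le|\tau(s)|\le2|s-s_0|$. Fix $\chi_0\in C_c^\infty((-1,1),[0,1])$ equal to $1$ on $[-\frac12,\frac12]$, and put $\chi=\chi_0(4\tau/(HR))$. Then $\chi=0$ for $|s-s_0|\ge HR$, and $\chi=1$ for $|s-s_0|\le HR/16$. Moreover $|\dot\chi|\le C_2/(HR)$.

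Since $\chi^W$ is a function of $\tau$ and $\dot\tau=u$, we can integrate by parts $W+1$ times along the block. This gives
$$\Big|\int\chi^Wy_j^2u\Big|\le C(HR)^{-W-1}\int_{|s-s_0|\le HR}|y_{j'}|\le C(R/H)^W.$$
Let $\beta=\max\chi\rho_j$, attained at $s_1$. We have $\chi^Wy_j^2\le\beta^{W-1}$, and $B$ meets $\{|s-s_0|\le2HR\}$ in measure at most $4R/H$. Hence
$$\int\chi^Wy_j^2\le C(R/H)^W+C\beta^{W-1}R/H.$$

If $\chi(s_1)\le2C_2/H$, then $\beta\le2C_2R/H$. Otherwise $\chi\ge\chi(s_1)/2$ on $[s_1,s_1+\rho_j(s_1)]$. Multiplying (4.1) at $s_1$ by $\chi(s_1)^W$, we then find
$$\beta^W\le C(R/H)^W+C\beta^{W-1}R/H.$$
In both cases $\beta\le C_1R/H$, which proves (4.3).

*Step 3.* Let $H\ge H_0=\max\{4,16C_1\}$. Starting from (4.2), we can apply (4.3) to the $K$ blocks in reverse order. We obtain $|y_0|\le C|B|H^{-K}$ at all $H$-good points. By the Hardy–Littlewood maximal inequality, the remaining points have measure at most $CH^2|B|$. Using (4.2) and summing over $H=2^lH_0$, we conclude that
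$$\int|y_0|^\eta\le C|B|^{1+\eta}\sum_{l\ge0}2^{l(2-K\eta)}.$$
The series converges because $K\eta>2$. ∎

We next describe the bumps. On the plane with coordinate $\zeta=\zeta_1+i\zeta_2$, set
$$\alpha=\zeta_1d\zeta_2-\zeta_2d\zeta_1,\qquad x_0=\tfrac12(|\zeta|^2-1).$$
Near $\zeta=1$, with $\vartheta=\arg\zeta$, we have
$$\alpha=(1+2x_0)\,d\vartheta,\qquad |d\zeta|^2=\frac{dx_0^2+\alpha^2}{1+2x_0}.$$

Equip $M=\mathbb C\times\mathbb R^{13}$ with the distribution $dx_j=x_{j-1}\alpha$, $1\le j\le13$, and with the Euclidean length of the projection to $\mathbb C$. Near $o=(1,0)$ a frame is
$$Y_1=\partial_{x_0},\qquad Y_2=(1+2x_0)^{-1}\partial_\vartheta+\sum_jx_{j-1}\partial_{x_j}.$$
We have $[Y_1,Y_2](o)=\partial_{x_1}-2\partial_\vartheta$, and further brackets with $Y_2$ give $\partial_{x_2},\dots,\partial_{x_{13}}$. So the distribution is bracket-generating near $o$. We denote the distance by $d$.

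For $(t,r)\in\mathbb R^2$, let $q=r^2-t^2$ and
$$z(t,r)=\int_0^t(r^2-s^2)^{27}ds+3c_0r^{55},\qquad c_0=\int_0^1(1-s^2)^{27}ds.$$
Thus $z(-r,r)=2c_0r^{55}$ and $z(r,r)=4c_0r^{55}$. Define
$$\Xi_j=\partial_t^{13-j}z\quad(0\le j\le13),\qquad p=\partial_t\Xi_0.$$
Then $\Xi_{12}=q^{27}$ and $\Xi_{11}=-54\,t\,q^{26}$. The functions $p,\Xi_0,\dots,\Xi_{12}$ are polynomials in $(t,r^2)$ divisible by $q^{14}$. They are homogeneous, and $p$ and $\Xi_0$ have degrees $41$ and $42$. Let
$$Z=\{m\in M:(x_0,\dots,x_{13})(m)\in\Xi(\mathbb R^2)\}.$$

**Lemma 4.2.** *The set $Z$ is the zero set of a real polynomial $P$. Points of $Z$ close to $o$ come from parameters $(t,r)$ close to $0$.*

*Proof.* The components of $\Xi:\mathbb C^2\to\mathbb C^{14}$ are homogeneous, and $q=z=0$ only at the origin. This gives the second assertion. It also shows that $\Xi$ is proper, so its image is an algebraic set. It remains to check that every real point $\Xi(t,r)$ of this set lies in $\Xi(\mathbb R^2)$.

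If $q=0$, the point is $(0,\dots,0,z)$, which is attained at real parameters with $t=r$. If $q\ne0$, the numbers
$$\Xi_{11}/\Xi_{12}=-54\,t/q,\qquad \Xi_{10}/\Xi_{12}=2808\,(t/q)^2-54/q$$
are real. Hence $q$, $t$ and $r^2$ are real. Since $z$ is real, so is $r^{55}$, and therefore so is $r$. ∎

Fix $r$, let $t$ vary, and let $\vartheta$ solve $d\vartheta/dt=(1+2\Xi_0)^{-1}$. We obtain a horizontal curve in $Z$, along which $\alpha=dt$, and we call it a *leaf*. Its projection has unit tangent vector
$$v=e^{i\vartheta}\,\frac{p+i}{\sqrt{1+p^2}}.$$
Its speed exceeds $d\vartheta/dt$ by
$$\mathcal E(t,r)=\sqrt{\frac{1+p^2}{1+2\Xi_0}}-\frac1{1+2\Xi_0}=\Xi_0+\frac{p^2}2+O(\Xi_0^2+p^4).$$
Since $\int_{-r}^r\Xi_0\,dt=0$, we have
$$e(r):=\int_{-r}^r\mathcal E(t,r)\,dt=c\,r^{83}+O(|r|^{85}),\qquad c>0. \tag{4.4}$$
Set $\kappa=2^{-1/55}$ and
$$\Lambda(r)=\sum_{k\ge1}e(\kappa^kr),\qquad\lambda(t,r)=\Lambda(r)+\int_{-r}^t\mathcal E(s,r)\,ds,\qquad\ell=\vartheta+\lambda.$$
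Then $\ell$ is an arc-length parameter on each leaf.

**Lemma 4.3.** *Let $(t,r)$ and $(t',r')$ be close to $0$, and let $0<\delta\le1$. If the values of $\Xi_{11},\Xi_{12},\Xi_{13}$ at these points differ by at most $\delta$, then those of $\Xi_0,p,\lambda$ differ by at most $C\delta^{1/6}$. In particular, $\ell$ and $v$ are well defined and continuous on $Z$ near $o$.*

*Proof.* The functions $\Lambda(r)$ and $\lambda(0,r)$ have derivative $O(|r|^{27})$, so they are $\frac12$-Hölder functions of $r^{55}$. The difference $\lambda(t,r)-\lambda(0,r)$ is a smooth function of $(t,r^2)$.

Suppose that $|q|^{27}\ge\delta^{1/3}$. Comparing the values of $\Xi_{12}$, we get $|q-q'|\le C\delta/q^{26}\le C\delta^{2/3}$. Comparing those of $\Xi_{11}$, we then get $|t-t'|\le C\delta^{1/3}$. So $r^2$ changes by $O(\delta^{1/3})$. Comparing the values of $\Xi_{13}=z$, we see that the same holds for $r^{55}$. The claim follows in this case.

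Suppose that $|q|^{27}<\delta^{1/3}$, so that $|q'|^{27}<2\delta^{1/3}$. At both points $\Xi_0$ and $p$ are $O(\delta^{1/6})$, being divisible by $q^{14}$. Move $t$ to the nearest of $\pm r$, and $t'$ to the nearest of $\pm r'$. Along the way $|q|$ decreases, so $z$ changes by $O(\delta^{1/3})$ and $\lambda$ by $O(\delta^{1/6})$.

At a point with $q=0$ we have $(z,\lambda)=(2c_0\rho^{55},\Lambda(\rho))$, where $\rho=r$ if $t=-r$ and $\rho=r/\kappa$ if $t=r$. So on $\{q=0\}$ the function $\lambda$ is a $\frac12$-Hölder function of $z$, and the claim follows again. ∎

**Lemma 4.4.** *There is $C_0>0$ such that, for $m,m'\in Z$ close to $o$, with projections $\zeta,\zeta'$,*
$$|\ell(m)-\ell(m')-\langle v(m'),\zeta-\zeta'\rangle|\le C_0\,d(m,m')^2.$$

*Proof.* Let $\rho=d(m,m')$. Join $m'$ to $m$ by a horizontal curve of length at most $2\rho$, and let $h=O(\rho)$ be the integral of $\alpha$ along it. Let $m''$ be the point reached by following a leaf from $m'$ for time $h$. By Taylor's formula,
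$$\ell(m'')-\ell(m')-\langle v(m'),\zeta''-\zeta'\rangle=O(\rho^2).$$

The points $m''$ and $m$ are joined by a horizontal curve of length $O(\rho)$ on which $\alpha$ has a primitive $\tau=O(\rho)$ vanishing at both ends. Repeated integration by parts gives, for $j\geq1$,
$$x_j(m)-x_j(m'')=\int\frac{(-\tau)^j}{j!}\,dx_0=O(\rho^{j+1}).$$
Likewise,
$$\vartheta(m)-\vartheta(m'')=-\int\tau\,d\big((1+2x_0)^{-1}\big)=O(\rho^2).$$
Lemma 4.3 with $\delta=C\rho^{12}$ now yields $|\zeta-\zeta''|+|\ell(m)-\ell(m'')|\le C\rho^2$. ∎

We can now define the curves. Fix $A>0$ with $(A+4)\kappa<A$. Let $r_0>0$ be small, and let $r_k=\kappa^kr_0$. For $k\ge1$, let $\beta_k$ be the projection of the leaf with $r=r_k$ and $-r_k\le t\le r_k$ that starts at $\vartheta=0$. It joins $1$ to a point $e^{i\vartheta_k}$, with $0<\vartheta_k<3r_k$.

Choose positions $a_k\in J_k=(Ar_k,(A+1)r_k)$. Take the arc $-r_0\le\vartheta\le Ar_0$ of the unit circle. For every $k$, replace its part $a_k\le\vartheta\le a_k+\vartheta_k$ by the bump $e^{ia_k}\beta_k$, which lies in the sector $Ar_k<\vartheta<Ar_{k-1}$. We call the resulting curve $\zeta_a$.

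The lift of $\zeta_a$ to $M$ through $o$ lies in $Z$. Indeed, on the circular parts $x_0,\dots,x_{12}$ vanish and $x_{13}$ is constant, while along the $k$-th bump $x_{13}$ grows from $2c_0r_k^{55}$ to $2c_0r_{k-1}^{55}$. Moreover, $\ell$ is an arc-length parameter along the whole lift.

Let $\mathbb G$ be the free Carnot group of rank $2$ and step $s$. Let $\gamma_a$ be the horizontal curve in $\mathbb G$ that starts at the identity and has control $\dot\zeta_a$.

**Proposition 4.5.** *If $s$ is large and $r_0$ is small, then $\gamma_a$ is $g_i$-minimizing for every choice of the positions $a_k$.*

*Proof.* Let $Z_0$ be a small compact neighborhood of $o$ in $Z$. For $m$ in a small neighborhood $U$ of $o$ in $M$, set
$$\Psi(m)=\min_{m'\in Z_0}\big(\ell(m')+\langle v(m'),\zeta-\zeta'\rangle+3C_0\,d(m,m')^2\big).$$
This function is Lipschitz for $d$, and it equals $\ell$ on $Z_0\cap U$ by Lemma 4.4.

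Let $m'$ attain the minimum, and let $m^*\in Z_0$ realize $\rho=d(m,Z_0)$. Lemma 4.4, applied to $m^*$ and $m'$, gives
$$\ell(m^*)+C_0\,d(m,m')^2-2C_0\rho^2-\rho\le\Psi(m)\le\ell(m^*)+\rho+3C_0\rho^2.$$
So $d(m,m')\le C\rho^{1/2}$. By the ball-box theorem [1], $d$ is locally bounded by a constant times a positive power of the Euclidean distance. By the Łojasiewicz inequality [5], the Euclidean distance to $Z$ is locally bounded in the same way by $|P|$. Hence there is $\eta>0$ such that $d(m,m')\le C|P(m)|^\eta$ on $U$.

Let $\omega:[0,T]\to U$ be a unit-speed horizontal curve with projection $\zeta$. Testing the minimum at later times with the point $m'$ that is optimal at the present time, we get, almost everywhere,
$$(\Psi\circ\omega)'\le\langle v(m'),\dot\zeta\rangle+C|P(\omega)|^\eta.$$
Put $u=\alpha(\dot\zeta)=\langle i\zeta,\dot\zeta\rangle$ and $B=\{u<1/2\}$. If $Z_0$ and $U$ are small, then $|u|\le2$ and $|v(m')-i\zeta|\le1/4$. Therefore
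$$\Psi(\omega(T))-\Psi(\omega(0))\le T-\tfrac14|B|+C\int_0^T|P(\omega)|^\eta. \tag{4.5}$$

Normalize $P$ so that its horizontal gradient has norm at most $1$ on $U$, and take the exponents of Lemma 4.1 for this $\eta$. Add to $M$ coordinates $y_1,\dots,y_N$, subject to
$$dy_j=y_{j-1}^{e_j}\alpha,\qquad y_0=P.$$
The lifts of $\partial_{\zeta_1},\partial_{\zeta_2}$ to $M\times\mathbb R^N$ are polynomial vector fields in triangular form. They are complete and generate a nilpotent Lie algebra. If $s$ is at least its step, they define an action of $\mathbb G$. Consequently, two controls with the same end-point in $\mathbb G$ have the same end-point in $M\times\mathbb R^N$, from any initial point.

Consider a unit-speed competitor of $\gamma_a$ of length $T\le L_i(\gamma_a)\le Cr_0$. Lift it and $\zeta_a$ to $M\times\mathbb R^N$ from a common point, with $y_1=\dots=y_N=0$ there and with the lift of $\zeta_a$ passing over $o$. All the $y_j$ vanish along the lift of $\zeta_a$. So they vanish at both ends of the lift of the competitor, whose projection $\omega$ to $M$ stays in $U$ if $r_0$ is small.

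Extend the $y_j$ by $0$ and $u$ by $1$ outside $[0,T]$. Lemma 4.1 and (4.5) give
$$L_i(\gamma_a)\le T-\tfrac14|B|+C|B|^{1+\eta}.$$
Since $|B|\le Cr_0$, the right-hand side is at most $T$ for small $r_0$. ∎

We turn to the other metrics. Let $h_k(w,a_k)$ be the $g_w$-length of the bump $e^{ia_k}\beta_k$ minus that of the arc it replaces. The function $h_k$ is real-analytic on $\mathbb H\times\mathbb R$. We write $h_k'$ for its derivative in the second variable.

**Lemma 4.6.** *If $r_0$ is small and $w\ne i$, then $h_k'(w,\cdot)$ has no meromorphic extension to $\mathbb C$.*

*Proof.* Push the Euclidean length measure forward under the tangent angle, for $\beta_k$ and for the arc it replaces. Let $\nu$ be the difference of the two measures, viewed on $\mathbb R/\pi\mathbb Z$. It is supported in a short interval, and its total mass is $e(r_k)>0$ by (4.4). We have
$$h_k(w,a)=\int n(a+\theta)\,d\nu(\theta),\qquad n(\theta)=|w\cos\theta+\sin\theta|=\frac{|w+i|}2\,|1+be^{2i\theta}|,$$
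where $b=(w-i)/(w+i)$ and $0<|b|<1$.

Write $|1+be^{2i\theta}|=(1+be^{2i\theta})^{1/2}(1+\bar be^{-2i\theta})^{1/2}$. This shows that $n$, and hence $h_k(w,\cdot)$, extends to a bounded holomorphic function on the strip $|\operatorname{Im}\theta|<\frac12\log(1/|b|)$. The coefficient of $e^{2im\theta}$ in this product is
$$b^m\sum_{l\ge0}\binom{1/2}{m+l}\binom{1/2}{l}|b|^{2l}\ \sim\ b^m\binom{1/2}{m}\sqrt{1-|b|^2}\qquad(m\to+\infty),$$
by dominated convergence. For large $m$ its modulus is at least $c|b|^mm^{-3/2}$.

Suppose that $h_k'(w,\cdot)$ extends meromorphically. It has no pole on the boundary of the strip, because its primitive is bounded in the strip. Being periodic, it is holomorphic on a wider strip. Its Fourier coefficients are then $O(\rho^m|b|^m)$ for some $\rho<1$. Dividing by those of $n$, we see that the Fourier coefficients of $\nu$ decay exponentially. So $\nu$ has a real-analytic density, which vanishes on an open set. Thus $\nu=0$, a contradiction. ∎

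*Proof of Theorem 1.3.* Fix $s$ and $r_0$ as above. Every $\gamma_a$ is $g_i$-minimizing. Normal curves in a Carnot group are real-analytic in arc-length, whereas $|\zeta_a|$ equals $1$ on an interval but not everywhere. So $\gamma_a$ is not normal, and by the Pontryagin Maximum Principle it is strictly abnormal. It remains to choose the positions.

Let $D=\dim\mathbb G$, and split the indices $k\ge1$ into consecutive groups of $D+1$. Fix one group, relabel its indices as $1,\dots,D+1$, and write $a\in\prod_kJ_k$ for its positions. Consider the portion of the plane curve in the corresponding sectors. Its $g_w$-length is $\sum_kh_k(w,a_k)$, plus a term independent of $a$.

Let $E(a)\in\mathbb G$ be the end-point of the lift of this portion from the identity. It is a product of two kinds of factors: increments of the lift of the circle, and fixed elements transformed by the automorphisms induced by rotations. In exponential coordinates, $E$ is therefore polynomial in $a_k$, $\cos a_k$ and $\sin a_k$. In particular it extends to an entire map.

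Let $n\le D$ be the maximal rank of $dE$. Reorder the variables and the components so that
$$\mathcal M=\det\frac{\partial(E_1,\dots,E_n)}{\partial(a_1,\dots,a_n)}\not\equiv0,$$
and define
$$\mathcal F(w,a)=\det\frac{\partial\big(E_1,\dots,E_n,\sum_kh_k(w,a_k)\big)}{\partial(a_1,\dots,a_{n+1})}.$$
If $\mathcal F(w,a)\ne0$, then $E$ has constant rank $n$ near $a$, and the $g_w$-length is not critical on the level set of $E$ through $a$. In that case the portion is not $g_w$-minimizing.

We claim that $\mathcal F(w,\cdot)\not\equiv0$ for every $w\ne i$. Expanding along the last row,
$$\mathcal F=\mathcal M\,h'_{n+1}(w,a_{n+1})+\sum_{k\le n}\mathcal M_k\,h_k'(w,a_k),$$
where the $\mathcal M_k$ are entire functions of $a$. Freeze the variables other than $a_{n+1}$ so that $\mathcal M$ does not vanish identically. If $\mathcal F(w,\cdot)\equiv0$, then $h_{n+1}'(w,\cdot)$ is a quotient of entire functions, contradicting Lemma 4.6. This proves the claim.

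By Baire's theorem, given any countable subset of $\mathbb H\setminus\{i\}$, we can thus choose $a$ so that $\mathcal F(\cdot,a)$ has no zero on it. We apply this to three consecutive groups.

In the first group, choose the positions so that $\mathcal F(\cdot,a)\not\equiv0$. The zero set of this real-analytic function in $\mathbb H\setminus\{i\}$ is a countable union of points and connected real-analytic curves. In the second group, choose the positions so that its function $\mathcal F$ is non-zero at one point of each of these curves. The two functions then have only countably many common zeros. In the third group, choose the positions so that its function $\mathcal F$ is non-zero at all of these common zeros.

For every $w\ne i$, one of the three portions is now not $g_w$-minimizing. We repeat this choice for each successive triple of groups. The portions accumulate at the time when $\zeta_a=1$, so the resulting curve is not locally $g_w$-minimizing for any $w\ne i$. ∎

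## References

[1] A. Agrachev, D. Barilari, U. Boscain. *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge University Press, 2020.

[2] A. A. Agrachev, A. V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 13 (1996), 635–690.

[3] B. Al-Shutnawi, H. Liu, D. Ma. On convergence sets of power series with holomorphic coefficients. arXiv:1707.04054.

[4] F. Boarotto, N. Paddeu, A. Socionovo. Necessary and sufficient conditions for length-minimality of strongly $C^1$ isolated strictly abnormal curves. arXiv:2612.45262.

[5] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] N. Cavallucci, E. Le Donne, S. Nicolussi Golo. Carnot geodesics with Hölder controls. arXiv:2610.38481.

[7] N. Cavallucci, E. Le Donne, S. Nicolussi Golo. Carnot geodesics with arbitrarily small Hölder exponents. arXiv:2612.24841.

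[8] Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti, A. Socionovo. Not all sub-Riemannian minimizing geodesics are smooth. arXiv:2501.18920.

[9] G. P. Leonardi, R. Monti. End-point equations and regularity of sub-Riemannian geodesics. *Geom. Funct. Anal.* 18 (2008), 552–582.

[10] W. Liu, H. J. Sussmann. Shortest paths for sub-Riemannian metrics on rank-two distributions. *Mem. Amer. Math. Soc.* 118 (1995), no. 564.

[11] R. Montgomery. Abnormal minimizers. *SIAM J. Control Optim.* 32 (1994), 1605–1620.

[12] N. Paddeu, A. Socionovo. Strictly abnormal geodesics with a degeneracy point in the interior of their domain. arXiv:2505.11284.

[13] T. Rossi, A. J. A. Schiavoni Piazza, A. Socionovo. Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds. arXiv:2603.23068.
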